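\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\allowdisplaybreaks

\begin{document}

\title{The Storage-Leakage Tradeoff of Multi-Stage Permutation Schemes in Federated Learning with Top $r$ Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much storage it takes to hide the positions of sparse updates behind a secret permutation in federated learning (FL) with top $r$ sparsification. In the schemes of Vithana and Ulukus, the databases undo the permutation with one or two stages of noise added matrices. We determine, up to polylogarithmic factors, the minimum storage over all schemes of this form with any fixed number $d$ of stages, for constant $r\le 1/2$ and positions independent of the scheme's randomness. For one upload to a model of $P$ subpackets and a leakage budget $2\le\epsilon\le P/\ln^2P$, the minimum is $P(P/\epsilon)^{1/(2^d-1)}$. Vanishing leakage has storage exponent $1+1/(2^d-1)$, which is $4/3$ at the communication cost of the known two-stage scheme. We also find the tradeoff when $T\le\log_2\epsilon$ uploads share the permutation. For arbitrarily many uploads, hiding everything except their overlaps has exponent $1+1/d$.
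\end{abstract}

\section{Introduction}
Users in federated learning (FL) \cite{FL} keep their data and send only model updates. With top $r$ sparsification \cite{rtopk}, they send only the most significant fraction $r$ of these updates. The selected positions depend on the user's data, so they must be protected along with the values.

Reference \cite{sparse} protects the positions with a secret permutation of the $P$ subpackets of the model. Users and databases communicate in permuted indices, and each database holds a \emph{noise added permutation reversing matrix} that routes every update to its real position. The databases need not interact, and they can still identify the most frequently updated permuted indices for the next download. However, the matrix has on the order of $P^2$ entries.

Reference \cite{VU} trades privacy for storage by dividing the model into $B$ segments. Its single-stage scheme permutes within segments, has storage of order $P^2/B$, and reveals the number of updates in each segment. Its two-stage scheme also permutes the segments and reveals only the multiset of these numbers, at a slightly higher communication cost. Coded versions appear in \cite{coded,journal}. These are achievability results. They raise a question that, to our knowledge, has not been asked: \emph{how much storage can each additional stage save, if the permutations are chosen in the best possible way?}

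In this paper, we answer this question with a scheme and a matching converse. For vanishing leakage, the optimal storage exponents with $d=1,2,3,4,\dotsc$ stages are
\[
2,\quad \tfrac43,\quad \tfrac87,\quad \tfrac{16}{15},\quad\dotsc
\]
The scheme permutes blocks of rapidly growing size, with an independent public interleaver for each block size. The converse allows arbitrary correlated stages over any finite field. It shows that revealing a small amount of information about a low-storage scheme confines many real indices to short lists, which forces leakage.

Among related works, \cite{tang} secret-shares full permutation matrices for sparse secure aggregation and notes the resulting overhead, and \cite{clover} uses a shuffle among three interacting servers. The interactive shuffles in \cite{chase,slide} factor an arbitrary permutation into small ones. Networks of depth $d$ that realize all permutations have size $P^{1+1/d}$ up to logarithmic factors \cite{PY}. Our exponent is smaller because only the image of a set has to be hidden; a gap between mixing sets and mixing a whole deck appears for a different shuffle in \cite{pemantle}.

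We borrow the reading and writing procedure from \cite{VU}, the digit encoding from \cite{CGKS}, averaging over interleavers from \cite{BM}, and the Fourier bound on mixing from \cite{DS}. The squaring recursion behind the exponent resembles the one in parallel maximum finding \cite{valiant}.

\section{Problem Formulation}
A model of $L=P\ell$ symbols of $\mathbb F_q$, arranged in $P$ subpackets, is stored in $N$ non-colluding databases. A user reads $Pr'$ subpackets chosen by the databases and writes to $Pr$ subpackets of its own choice, where $Pr$ is an integer. We write $[P]=\{1,\dotsc,P\}$ and measure information in nats.

\emph{Permutation schemes:} A \emph{$d$-stage scheme} consists of a public random variable $G$, finite sets $V_0,\dotsc,V_d$ with $V_0=V_d=[P]$, and secret random maps $\rho_s:V_{s-1}\to V_s$ such that
\begin{align}
\rho=\rho_d\circ\dotsb\circ\rho_1
\end{align}
is always a permutation. The intermediate sets and the joint distribution of $G$ and the maps are unrestricted. A coordinator gives $\rho$ to the users, and the permuted index $j$ stands for the real subpacket $\rho(j)$. The reversing matrix $R^{[s]}$ is the $0/1$ matrix that sends each unit vector $e_v$ to $e_{\rho_s(v)}$. Cases 1 and 2 of \cite{VU} have $d=1$ and $d=2$.

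\emph{Storage dimension:} Let $\mathcal A_g$ be the affine hull over $\mathbb F_q$ of the possible values of $R=(R^{[1]},\dotsc,R^{[d]})$ given $G=g$. The storage dimension is
\begin{align}
S=\max_g\ \dim\mathcal A_g .
\end{align}
Thus, constant, repeated and linearly dependent entries are free. A noise added copy of $R$ can be stored in $S$ symbols. No choice of noise or compression brings this below $S$ bits. Indeed, if both $Z$ and $R+Z$ are independent of $R$ given $G=g$, then the distribution of $Z$ is invariant under translation by differences of possible values of $R$. These differences generate a group of size at least $2^{\dim\mathcal A_g}$.

\emph{Privacy of the positions:} Suppose that $T\ge1$ uploads use the same permutation, and let $K=2^T$. The \emph{color} $X_j\in\{0,1\}^T$ records which uploads contain the real subpacket $j$. We assume that $X=(X_1,\dotsc,X_P)$ is independent of $(G,R)$. A database observes $Y$, where $Y_j=X_{\rho(j)}$. Every permutation reveals the \emph{type} $\mu$ of $X$, i.e., the frequencies $\mu_c$ of the colors, which describe the overlaps between the uploads. We define the leakage as
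\begin{align}\label{leak}
\max\ I(X;Y\mid G,\mu),
\end{align}
where the maximum is over all distributions of $X$. For $T=1$, the type is constant, and \eqref{leak} is the worst case of the leakage considered in \cite{VU}.

\emph{Privacy of the values, security and correctness:} The update symbols received by a database must be independent of the updates, and its stored symbols must be independent of the model. Reading and writing must be error free.

\emph{Reading and writing costs:} $C_R$ and $C_W$ are the numbers of symbols that a user downloads and uploads, divided by $L$.

\begin{table*}[t]
\centering
\caption{Storage dimension, up to polylogarithmic factors, and leakage. The costs in each row are given by \eqref{costs}.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
scheme & stages & uploads & storage dimension & leakage \eqref{leak}\\ \hline
Case 1 of \cite{VU} & $1$ & $1$ & $P^2/B$ & $O(B\ln P)$\\ \hline
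Case 2 of \cite{VU}, $B\approx P^{2/3}$ & $2$ & $1$ & $P^{4/3}$ & $\Omega(P^{1/3})$\\ \hline
this paper & $d$ & fixed $T$ & $P(P/\epsilon)^{1/(2^d-1)}$, optimal & $\le\epsilon$, for $2^T\le\epsilon\le P/\ln^2P$\\ \hline
this paper & $d$ & fixed $T$ & $P^{1+1/(2^d-1)}$, optimal & $o(1)$\\ \hline
this paper & $d$ & $T\ge\log_2P$ & $P^{1+1/d}$, optimal & $0$\\ \hline
\end{tabular}
\end{table*}

\section{Main Result}
\begin{theorem}\label{main}
Fix $d\ge1$ and $r_0>0$. There are constants $c,C>0$ such that the following holds for every sufficiently large power of two $P$.\footnote{The converse holds for all large $P$. For the scheme, other values of $P$ can be padded with unused subpackets, at the cost of at most one more bit per index.} Let $r_0\le r\le\frac12$ and $K=2^T\le\epsilon\le P/\ln^2P$, and define
\begin{align}\label{theta}
\theta=\min_{a\in[d]}\theta_a,\qquad
\theta_a=\left(\frac{P}{\epsilon}\,K^{2^{d-a}}\right)^{\frac{1}{(a+1)2^{d-a}-1}}.
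\end{align}
\begin{enumerate}
\item There is a $d$-stage scheme with leakage at most $C\epsilon/\ln P$ and $S\le C P\theta\ln^2P$. Its public randomness consists of at most $d$ permutations of $[P]$.
\item Every $d$-stage scheme with leakage at most $\epsilon$, over any finite field, has $S\ge cP\theta/\ln^2P$.
\end{enumerate}
If $N=2\ell+2d$ and $q\ge N+\ell$, every $d$-stage scheme can be run with value privacy, security and correctness, storing $L+\ell S$ symbols per database besides the public description, at the costs
\begin{align}\label{costs}
C_R=\frac{2r'(1+\frac{\log_qP}{N})}{1-\frac{2d}{N}},\qquad
C_W=\frac{2r(1+\log_qP)}{1-\frac{2d}{N}}.
\end{align}
\end{theorem}

\begin{corollary}\label{cor}
Let $d$, $r$ and $P$ be as in Theorem~\ref{main}.
\begin{enumerate}
\item For fixed $T$, $\theta=\Theta((P/\epsilon)^{1/(2^d-1)})$. Leakage $O(1/\ln P)$ is achievable with $S=O(P^{1+1/(2^d-1)}\ln^2P)$, and bounded leakage requires $S=\Omega(P^{1+1/(2^d-1)}/\ln^2P)$.
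\item For every $T$, leakage zero is achievable with $S\le dP\lceil P^{1/d}\rceil$. If $2^T\ge P/\ln^2P$, then even leakage $P/\ln^2P$ requires $S=\Omega(P^{1+1/d}/\ln^4P)$.
\end{enumerate}
\end{corollary}

\begin{remark}
Table~\ref{tab} compares these results with \cite{VU}. Case 1 is optimal among single-stage schemes up to logarithmic factors. Case 2 has $S=\Theta(P^2/B+B^2)$, which is smallest for $B\approx P^{2/3}$. At this point it leaks at least $n=\lfloor Pr/B\rfloor=\Omega(P^{1/3})$ bits. To see this, give the $j$th of $n$ pairs of segments either $(n,n)$ or $(n-j,n+j)$ updates and fix the other counts, which produces $2^n$ different multisets. Theorem~\ref{main} gives vanishing leakage with the same storage exponent and the same costs.
\end{remark}

\begin{remark}
The condition $\epsilon\ge K$ matches the leakage that no permutation can avoid. The total leakage is $I(X;Y|G)=H(\mu)+I(X;Y|G,\mu)$. For $K\le2Pr$,
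\[
(K/2-1)\ln2\le\max H(\mu)\le K\ln(P+1).
\]
For the lower bound, each of the $\binom{Pr+K/2-1}{K/2-1}$ multisets of $Pr$ complementary pairs of colors, padded with the all zeros color, gives a different type.
\end{remark}

\begin{remark}
The proof of part 1 gives $S=O(dP\theta\ln^2P)$ and leakage $O(\epsilon/\ln P)$ with absolute constants. Hence, for $T=1$, $\lceil\log_2\log_2P\rceil$ stages give vanishing leakage with $S=O(P\ln^2P\ln\ln P)$.
\end{remark}

\begin{remark}
The converse concerns the storage of permutation schemes. It does not cover uploads padded with dummy indices, interacting databases, or distributed point functions \cite{dpf}, and we do not claim that the costs \eqref{costs} are optimal. For leakage exactly zero, fixed $T$ and $d\ge2$, we only show that the exponent lies between $1+1/(2^d-1)$ and $1+1/d$.
\end{remark}

\section{Proposed Scheme}
We first extend the reading and writing procedure of \cite{VU} to any $d$-stage scheme. We then choose the permutations and bound their leakage.

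\subsection{Reading and Writing with $d$ Stages}
\subsubsection{Initialization}
Let $f_1,\dotsc,f_\ell,\alpha_1,\dotsc,\alpha_N\in\mathbb F_q$ be distinct. Let $\psi_1,\dotsc,\psi_\ell$ be the Lagrange polynomials of degree $\ell-1$ for the points $f_i$, and let $W_i\in\mathbb F_q^P$ contain the $i$th symbols of all subpackets. For $i\in[\ell]$, the coordinator forms
\begin{align}
\tilde W_i(\alpha)&=W_i+(\alpha-f_i)I_i(\alpha),\label{store}\\
R_i^{[s]}(\alpha)&=R^{[s]}+(\alpha-f_i)Z_i^{[s]},\quad s\in[d].
\end{align}
Here $I_i$ is a uniformly random vector polynomial of degree less than $\ell+d$, the tuple $(Z_i^{[s]})_{s\in[d]}$ is uniform on the direction space of $\mathcal A_G$, and all these noise terms are independent given $G$. Database $n$ stores the evaluations at $\alpha_n$, which take at most $L+\ell S$ symbols. The product $R_i(\alpha)=R_i^{[d]}(\alpha)\dotsm R_i^{[1]}(\alpha)$ has degree at most $d$, and $R_i(f_i)e_j=e_{\rho(j)}$.

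\subsubsection{Reading Phase}
One database announces the $Pr'$ selected permuted indices. For each such index $j$, database $n$ sends $A_j(\alpha_n)$, where
\begin{align}
A_j(\alpha)=\sum_{i=1}^\ell\psi_i(\alpha)\,\tilde W_i(\alpha)^{\top}R_i(\alpha)e_j .
\end{align}
This polynomial has degree at most $(\ell-1)+(\ell+d)+d=N-1$. The user interpolates it and obtains $A_j(f_i)=W_i(\rho(j))$ for all $i$. The download is $Pr'(N+\log_qP)$ symbols, which gives $C_R$.

\subsubsection{Writing Phase}
Let $\Delta_i$ be the sparse update of $W_i$. For each $j$ such that $\rho(j)$ is selected, in increasing order of $j$, the user sends $(j,U_j(\alpha_n))$ to database $n$, where
\begin{align}
U_j(\alpha)=\sum_{i=1}^\ell\psi_i(\alpha)\Delta_i(\rho(j))+Z'_j\prod_{i=1}^\ell(\alpha-f_i)
\end{align}
and $Z_j'$ is a fresh uniform symbol. Database $n$ adds $R_i(\alpha_n)\sum_jU_j(\alpha_n)e_j$ to $\tilde W_i(\alpha_n)$. The added polynomial has degree at most $\ell+d$ and equals $\Delta_i$ at $f_i$, so the storage keeps the form \eqref{store}. The upload is $PrN(1+\log_qP)$ symbols, which gives $C_W$.

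Given $G$, the initial contents of a database and the symbols $U_j(\alpha_n)$ are uniform and jointly independent of $R$, the model, $X$ and the updates. The model shares remain uniform after each update. This proves value privacy and security, and shows that a database learns about $X$ only through $(G,Y)$.

\subsection{Interleaved Layers of Permutations}
Let $B\le M\le P$ be powers of two. Divide $[P]$ into $M$ \emph{blocks} of $m=P/M$ points, and group the blocks into $B$ equal \emph{segments}. Let $H(M,B)$ be the group that permutes the blocks within each segment and preserves the order inside each block.

An \emph{$(M,B)$ layer} is a permutation $ghg^{-1}$. Here $g$ is a public interleaver, uniform on the symmetric group $\Sym(P)$, and $h$ is secret and uniform on $H(M,B)$. Given $g$, the matrix of the layer is a linear function of $B$ matrices of size $\frac MB\times\frac MB$. Thus, a layer can be implemented as one stage of dimension at most $M^2/B$. Our scheme composes independent layers, so its dimension is at most the sum of theirs.

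For example, let $d=3$ and $T=1$. Ignoring logarithmic factors, we use the layers
\[
(P,P^{6/7}),\qquad(P^{6/7},P^{4/7}),\qquad(P^{4/7},1),
\]
each of dimension $P^{8/7}$. Each layer has slightly more blocks than the previous layer has segments. For larger $T$, we spread the first layer over several stages.

\begin{lemma}\label{digits}
A $(P,B)$ layer can be implemented with $a$ stages and dimension at most $aP\lceil(P/B)^{1/a}\rceil$. Used alone, it has leakage at most $K(B-1)\ln(P+1)$.
\end{lemma}
\begin{IEEEproof}
Write the position of the image of $j$ within its segment as $a$ digits $z_1(j),\dotsc,z_a(j)$ in base $u=\lceil(P/B)^{1/a}\rceil$. Stage $s$ maps $(j,y_1,\dotsc,y_{s-1})$ to $(j,y_1,\dotsc,y_{s-1},z_s(j))$. The last stage also converts this tuple to the corresponding point of the segment of $j$, reducing the position modulo $P/B$. Every matrix entry is a linear function of the $aPu$ indicators $\mathbf 1\{z_s(j)=y\}$.

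Given $G$, the distribution of $Y$ depends on $X$ only through the color counts of the segments. The counts of the last segment are determined by the others and $\mu$.
\end{IEEEproof}

\subsection{Information Leakage}
We use standard facts on representations of symmetric groups \cite{FH}. For a partition $\lambda$ of $P$, let $\cS^\lambda$ be the irreducible complex representation, let $\dim\lambda$ be its dimension, and let $\lambda'_j$ be the length of column $j$. We call $t=P-\lambda_1$ the \emph{level} of $\lambda$. For a subgroup $H$, let $\beta_H(\lambda)\in[0,1]$ be the dimension of the $H$-invariant subspace of $\cS^\lambda$ divided by $\dim\lambda$.

\begin{lemma}\label{inv}
Let $H=H(M,B)$, and let $\lambda$ have level $t\ge1$.
\begin{enumerate}
\item If $t\le P/3$, then $\beta_H(\lambda)\le(64\max\{B,t\}/M)^t$.
\item If $M\ge16B$, $t\ge2^{-10}M$, and $\lambda$ has at most $2P/3$ rows, then $\beta_H(\lambda)\le e(P+1)e^{-c_0M}$ for an absolute constant $c_0>0$.
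\end{enumerate}
\end{lemma}
\begin{IEEEproof}
First let $t\le P/3$, and write $\lambda=(P-t,\nu)$. The hook length formula gives
\[
\frac{\binom Pt\dim\nu}{\dim\lambda}=\prod_{j=1}^t\left(1+\frac{\nu_j'}{P-t-j+1}\right)\le e .
\]
By Pieri's rule, $\cS^\lambda$ is contained in the representation induced from $\mathbf 1\otimes\cS^\nu$ on $\Sym(P-t)\times\Sym(t)$. This representation is a direct sum of spaces of dimension $\dim\nu$, indexed by the $t$-subsets of $[P]$ and permuted with them. A vector invariant under a subgroup $H'$ is determined by one component per orbit. Therefore,
\begin{align}\label{orb}
\beta_{H'}(\lambda)\le e\,o_t(H')\Big/\binom Pt,
\end{align}
where $o_t(H')$ is the number of orbits of $H'$ on $t$-subsets.

An $H$-orbit is specified by a multiset of nonempty subsets of $[m]$ for each segment. Thus, for $0<x\le\frac1{2m}$,
\[
o_t(H)x^t\le\prod_{\emptyset\ne A\subseteq[m]}(1-x^{|A|})^{-B}\le e^{2B((1+x)^m-1)}\le e^{4Bmx}.
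\]
Take $x=t/(2m\max\{B,t\})$ and use $\binom Pt\ge(P/t)^t$. Then \eqref{orb} is at most $e(2e^2\max\{B,t\}/M)^t$, which proves part 1.

For part 2, pair the blocks within each segment. Let $H'\le H$ be generated by the $M/2$ resulting swaps, so that $\beta_H\le\beta_{H'}$.

Suppose that $t\le P/3$. Let $U$ contain each point independently with probability $p=t/P$, and let $h$ be uniform on $H'$. By Burnside's lemma, $o_t(H')/\binom Pt=\PP(hU=U\mid|U|=t)$. Since $\PP(|U|=t)\ge1/(P+1)$, this is at most
\[
(P+1)\left(\frac{1+(1-2p(1-p))^m}{2}\right)^{M/2}.
\]
The claim follows from \eqref{orb} and $2p(1-p)m\ge t/M\ge2^{-10}$.

Now suppose that $t>P/3$. We impose invariance under $M/16$ of the swaps, one at a time. Together they move $P/8$ points. Let $F\subseteq\cS^\lambda$ be the subspace fixed by the swaps imposed so far. Write the next swap as $\tau'\tau$, where $\tau$ is one of its transpositions, and let $F^\pm$ be the $\pm1$ eigenspaces of $\tau'$ on $F$.

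Consider the symmetric group on the $n\ge7P/8$ points moved neither by $\tau'$ nor by the earlier swaps. It contains $\tau$ and preserves $F^\pm$. By the branching rule, its irreducible constituents have shapes $\eta\subseteq\lambda$, whose rows and columns have length at most $2P/3$. By Frobenius' formula, the normalized trace of $\tau$ on $\cS^\eta$ is
\[
\sum_i\left[\binom{\eta_i}2-\binom{\eta_i'}2\right]\Big/\binom n2,
\]
which has absolute value at most $\max\{\eta_1,\eta_1'\}/n\le16/21$. Hence, either eigenspace of $\tau$ takes up at most $37/42$ of the dimension of $F^+$, and likewise for $F^-$. The subspace of $F$ fixed by $\tau'\tau$ therefore has dimension at most $\frac{37}{42}\dim F$. This gives $\beta_{H'}(\lambda)\le(37/42)^{M/16}$.
\end{IEEEproof}

\begin{lemma}\label{mix}
Let $\Lambda\ge C_0\ln P$, where $C_0$ is a sufficiently large absolute constant. Let $k\ge2$ and $P/\Lambda\ge b_1\ge\dotsb\ge b_k\ge1$ with $b_1\ge K$, where $\Lambda$ and all $b_s$ are powers of two. The composition of the layers
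\[
(P,b_1/K),\quad(\Lambda b_1,b_2),\quad\dotsc,\quad(\Lambda b_{k-1},b_k)
\]
has leakage $O(b_k/\Lambda)$, with an absolute constant.
\end{lemma}
\begin{IEEEproof}
Fix a value $x$ of $X$, and let $\cT$ be the set of colorings with its type. Let $H_s$ and $g_s$ be the group and the interleaver of layer $s$, and write $\beta_s=\beta_{H_s}$. Let $\Pi_s$ be the orthogonal projection of $\mathbb C^{\cT}$ onto the functions invariant under $g_sH_sg_s^{-1}$. Given $X=x$ and $G$, the distribution of $Y$ is $\Pi_1\dotsm\Pi_k\delta_x$.

Each $\Pi_s$ preserves the isotypic components of $\mathbb C^{\cT}$. By Schur's lemma, $\E\Pi_s$ acts on the $\lambda$-component as the scalar $\beta_s(\lambda)$. For $v$ in that component,
\[
\E\|\Pi_sv\|^2=\langle v,\E\Pi_sv\rangle=\beta_s(\lambda)\|v\|^2 .
\]
Let $D_\lambda$ be the dimension of the $\lambda$-component. As $\Sym(P)$ is transitive on $\cT$, the projection of $\delta_x$ onto this component has squared norm $D_\lambda/|\cT|$. The interleavers are independent, so
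\begin{align}\label{chi}
\Gamma_x:=|\cT|\,\E\|\Pi_1\dotsm\Pi_k\delta_x\|^2=\sum_\lambda D_\lambda\prod_{s=1}^k\beta_s(\lambda).
\end{align}
The quantity $I(X;Y|G,\mu)$ is at most the average divergence of $P_{Y|X,G}$ from the uniform distribution on the type class. By Jensen's inequality, the leakage is at most $\max_x\ln\Gamma_x$.

Let $a_t$ be the contribution of level $t$ to \eqref{chi}, so that $a_0=1$. The $H_1$-invariant functions are the functions of the $b_1$ color counts of the segments. This gives the first of the bounds
\begin{align}
\sum_\lambda D_\lambda\beta_1(\lambda)&\le(P+1)^{b_1},\label{all}\\
\sum_{\lambda\text{ of level }t}D_\lambda\beta_1(\lambda)&\le\binom{b_1+t}t.\label{lev}
\end{align}
For \eqref{lev}, the branching rule shows that every irreducible subspace of level $t$ contains a nonzero vector fixed by $\Sym(P-t)$. This vector is a function of $t$ coordinates, and its translates span the subspace. The $H_1$-average of the indicator that $t$ given coordinates have given colors is a multiple of a product of falling factorials of the counts, of total degree $t$. Hence, all $H_1$-invariant functions of level $t$ are polynomials of degree at most $t$ in $b_1$ variables.

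For $1\le t\le P/3$ and $s\ge3$, Lemma~\ref{inv} and $\Lambda\ge64$ give
\[
\beta_s(\lambda)^{1/t}\le\min\left\{1,\frac{\max\{b_s,t\}}{b_{s-1}}\right\}=\frac{\max\{b_s,t\}}{\max\{b_{s-1},t\}}.
\]
These factors telescope. Together with Lemma~\ref{inv} for $s=2$ and \eqref{lev}, they yield
\begin{align}
a_t\le\binom{b_1+t}t\left(\frac{64\max\{b_k,t\}}{\Lambda b_1}\right)^t .
\end{align}

We consider three ranges of $t$. For $1\le t\le b_1$, the binomial coefficient is at most $(2b_1)^t/t!$, so
\[
a_t\le\frac{(128b_k/\Lambda)^t}{t!}+\left(\frac{128e}\Lambda\right)^t .
\]
For $b_1<t\le2^{-10}\Lambda b_1$, it is at most $4^t$, so
\[
a_t\le\left(\frac{256t}{\Lambda b_1}\right)^t\le\frac{256t}\Lambda\,4^{1-t}.
\]
For larger $t$, Young's rule shows that only partitions with at most $K\le2P/3$ rows occur in $\mathbb C^{\cT}$. By \eqref{all} and part 2 of Lemma~\ref{inv} for the second layer, these levels together contribute at most
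\[
e(P+1)^{b_1+1}e^{-c_0\Lambda b_1}\le1/P\le1/\Lambda .
\]
Therefore, $\Gamma_x\le e^{128b_k/\Lambda}+O(1/\Lambda)$, and $\ln\Gamma_x=O(b_k/\Lambda)$.
\end{IEEEproof}

\subsection{Choice of Parameters}
We now prove part 1 of Theorem~\ref{main}. Define
\begin{align}\label{phi}
\phi_a(z)=z^{-1}\left(z^{a+1}/K\right)^{2^{d-a}}.
\end{align}
This is a monomial in $z$ of degree at least one, and $\phi_a(\theta_a)=P/\epsilon$. Let $a$ attain the minimum in \eqref{theta}, and note that $\theta\ge1$.

If $a=d$, then $\theta^d=PK/\epsilon$. We use Lemma~\ref{digits} with $d$ stages, taking $B$ to be the largest power of two not exceeding $\max\{1,\epsilon/(K\ln^2P)\}$. The leakage is $O(\epsilon/\ln P)$. Since $P/B\le2\theta^d\ln^2P$, we have $S=O(dP\theta\ln^2P)$.

If $a<d$, then $\phi_{a+1}(\theta)\le P/\epsilon=\phi_a(\theta)$, which is equivalent to $\theta^a\ge K$. Let $k=d-a+1$ and
\[
\bar b_s=\theta P\left(K/\theta^{a+1}\right)^{2^{s-1}},\quad s\in[k].
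\]
Then $P\ge\bar b_1\ge\dotsb\ge\bar b_k=\epsilon$ and $\bar b_{s-1}^2/\bar b_s=\theta P$. Let $\Lambda$ be the smallest power of two with $\Lambda\ge C_0\ln P$, and let $b_s$ be the largest power of two not exceeding $\min\{\bar b_s,P/\Lambda\}$. For large $P$, we have $b_1\ge K$, and Lemma~\ref{mix} gives leakage $O(\epsilon/\ln P)$.

The segments of the first layer have size $PK/b_1\le\Lambda\theta^a$. By Lemma~\ref{digits}, this layer can be implemented with $a$ stages and dimension at most $2a\Lambda\theta P$. For $s\ge2$, either $b_{s-1}=b_s=P/\Lambda$ or $b_s\ge\bar b_s/2$. In both cases, layer $s$ has dimension at most $\Lambda^2b_{s-1}^2/b_s\le2\Lambda^2\theta P$. There are $a+k-1=d$ stages in total, and $S=O(dP\theta\ln^2P)$.

\section{Converse}
We prove part 2 of Theorem~\ref{main} with a single distribution of $X$. Give each of the $K$ colors to $n_0=\lfloor2Pr/K\rfloor\ge Pr/K$ points. Give the all ones color to $Pr-n_0K/2$ further points, and the all zeros color to the rest. Each upload then has exactly $Pr$ positions, and the type satisfies
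\begin{align}\label{type}
r/K\le\mu_c\le1-r\quad\text{for all colors }c.
\end{align}
Let $X$ be uniform on this type class $\cT$. We first show that an index confined to a short list leaks information.

\begin{lemma}\label{list}
Let $J\in[P]$ be independent of $X$, and let $F\subseteq[P]$ have at most $Q$ elements. With $y_+=\max\{y,0\}$,
\[
I(X_J;X)\ge\frac{r^2K}{4(Q+K)}\left(\PP(J\in F)-\frac QP\right)_+^2 .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\delta=\PP(J\in F)-|F|/P>0$. Let $y_j=\PP(J=j)-1/P$ and $u_j=\mathbf 1\{j\in F\}-|F|/P$. Both vectors sum to zero. Fix a color $c$, let $\xi_j=\mathbf 1\{X_j=c\}$, and set
\[
Z_c=\sum_jy_j\xi_j=\PP(X_J=c\mid X)-\mu_c,\qquad U=\sum_ju_j\xi_j .
\]
The inequalities $D(p\|\mu)\ge\sum_c(\sqrt{p_c}-\sqrt{\mu_c})^2\ge\sum_c\frac{(p_c-\mu_c)^2}{2(p_c+\mu_c)}$ give
\begin{align}\label{tri}
I(X_J;X)\ge\frac12\sum_c\E\frac{Z_c^2}{2\mu_c+Z_c}.
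\end{align}
Let $p_{100}$ and $p_{110}$ be the probabilities that $(\xi_1,\xi_2,\xi_3)$ equals $(1,0,0)$ and $(1,1,0)$. Put $\kappa=p_{100}+p_{110}$. By exchangeability and \eqref{type}, $\kappa=\PP(\xi_1=1,\xi_2=0)\ge r\mu_c$. Expanding the moments and using the zero sums, we obtain
\begin{align*}
\E Z_cU&=\kappa\sum_jy_ju_j=\kappa\delta,\\
\E U^2&=\kappa\sum_ju_j^2\le\kappa Q,\\
\E Z_cU^2&=(p_{100}-p_{110})\sum_jy_ju_j^2\le2\kappa .
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{type},
\begin{align*}
\E\frac{Z_c^2}{2\mu_c+Z_c}&\ge\frac{(\E Z_cU)^2}{\E[U^2(2\mu_c+Z_c)]}\\
&\ge\frac{r\mu_c\delta^2}{2(\mu_cQ+1)}\ge\frac{r^2\delta^2}{2(Q+K)} .
\end{align*}
Substituting into \eqref{tri} completes the proof.
\end{IEEEproof}

Now consider a $d$-stage scheme with leakage at most $\epsilon$, and condition on $G=g$ until further notice. We view the entries of the matrices $R^{[s]}$ as the edges of a layered graph. An edge is \emph{present} if its entry is one, and its \emph{weight} is the probability that it is present. Exactly one outgoing edge is present at each vertex outside the last layer. In particular, a vertex has fewer than $w$ outgoing edges of weight greater than $1/w$.

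\begin{lemma}\label{light}
For $w\ge1$, let $E_w$ be the vector of the entries of weight at most $1/w$. Then $H(E_w)\le S\ln(ew)/w$.
\end{lemma}
\begin{IEEEproof}
The vector $E_w$ lies in an affine space of dimension at most $S$, so it is determined by a fixed set of at most $S$ of its coordinates. Each coordinate is a Bernoulli variable with mean $p\le1/w$, and has entropy at most $p\ln(e/p)\le\ln(ew)/w$.
\end{IEEEproof}

\emph{Thresholds:} Since $\theta\le\theta_d\le P$, we may assume that $S\le P^2$. Let
\[
\gamma=\frac{r_0^2}{32(d+1)^2d!},\qquad z=\max\left\{1,\frac{2^{d+1}S\ln P}{\gamma P}\right\},
\]
and define
\begin{align}\label{rec}
v_0=1/K,\qquad w_{i+1}=z(1+v_i),\qquad v_{i+1}=w_{i+1}v_i .
\end{align}
Then $Kv_i=w_1\dotsm w_i$ is nondecreasing, and $Kv_{i+1}\le2z(Kv_i)^2$. Hence, $w_i\le Kv_d\le(2z)^{2^d-1}$ for $i\in[d]$. For large $P$, we have $2z\le P^2$, so $\ln(ew_i)\le2^{d+1}\ln P$. Lemma~\ref{light} now gives
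\begin{align}\label{ent}
H(E_{w_{i+1}})\le\frac{\gamma P}{1+v_i},\qquad0\le i<d.
\end{align}

\emph{Short lists:} Each $j\in V_0$ is joined to $\rho(j)$ by a path of $d$ present edges. Sort their weights as $p_1\ge\dotsb\ge p_d$. The \emph{class} of the path is the largest $i\in\{0,\dotsc,d\}$ such that $p_h>1/w_h$ for all $h\le i$. Some class $i$ has probability at least $1/(d+1)$ over the secret maps and a uniform $j$. Fix such an $i$. Let $E=E_{w_{i+1}}$ if $i<d$, and let $E$ be constant if $i=d$. In a path of class $i$, the $d-i$ edges of smallest weight are all recorded in $E$.

Let $F_j(E)$ be the set of endpoints of all paths from $j$ with the following property. For some distinct stages $s_1,\dotsc,s_i$, the edge at stage $s_h$ has weight greater than $1/w_h$ for every $h$, and every other edge is recorded as present in $E$. There are at most $d!$ choices of these stages, at most $w_h$ continuations at stage $s_h$, and at most one continuation at any other stage. Thus,
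\[
|F_j(E)|\le Q:=d!\,Kv_i,\quad\ \frac1P\sum_j\PP(\rho(j)\in F_j(E))\ge\frac1{d+1}.
\]

\emph{Leakage:} Given $E$, the coloring $X$ is still uniform on $\cT$ and independent of $\rho$, and $Y$ is uniform on $\cT$. Each $Y_j$ has entropy $h_0=-\sum_c\mu_c\ln\mu_c$, and $\ln|\cT|\ge Ph_0-K\ln(P+1)$ by the method of types \cite{CT}. Subadditivity of $H(Y|X,E)$, followed by Lemma~\ref{list} and Jensen's inequality, gives
\begin{align*}
I(X;Y|E)+K\ln(P+1)&\ge\sum_jI(X_{\rho(j)};X|E)\\
&\ge\frac{r^2PK}{4(Q+K)}\left(\frac1{d+1}-\frac QP\right)_+^2 .
\end{align*}
If $Q\le P/(2d+2)$, the right side is at least $2\gamma P/(1+v_i)$. Otherwise, $2\gamma P/(1+v_i)\le K$. In both cases, the left side is at least $2\gamma P/(1+v_i)$. Using $I(X;Y|E)\le I(X;Y)+H(E)$, \eqref{ent} and $v_i\le v_d$, we conclude that
\begin{align}\label{key}
I(X;Y|G=g)+K\ln(P+1)\ge\frac{\gamma P}{1+v_d}.
\end{align}

\emph{Solving the recursion:} The right side of \eqref{key} does not depend on $g$. Averaging over $g$ and using $K\le\epsilon$ gives
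\[
1+v_d\ge\frac{\gamma P}{2\epsilon\ln P}\ge\frac\gamma2\ln P .
\]
For large $P$, this implies that $z>1$ and $v_d\ge\gamma P/(4\epsilon\ln P)\ge1$. Let $a\in[d]$ be the first index with $v_a\ge1$. By \eqref{rec}, $v_a\le(2z)^a/K$, and $2zv_{h+1}\le(2zv_h)^2$ for $h\ge a$. Therefore,
\[
\phi_a(2z)\ge v_d\ge\frac\gamma{4\ln P}\,\phi_a(\theta_a).
\]
Since $\phi_a$ is a monomial of degree at least one, $2z\ge\gamma\theta/(4\ln P)$. As $z>1$, the definition of $z$ gives
\[
S\ge\frac{\gamma^2}{2^{d+4}}\cdot\frac{P\theta}{\ln^2P},
\]
which completes the proof of Theorem~\ref{main}.

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
The degree $(a+1)2^{d-a}-1$ is largest at $a=1$, where it equals $2^d-1$. This gives the expression for $\theta$ in part 1, and the other two claims follow by taking $\epsilon$ constant.

The scheme in part 2 is Lemma~\ref{digits} with $B=1$ and $a=d$. For the lower bound, the leakage is nondecreasing in $T$, because an upload can be repeated. We may therefore apply Theorem~\ref{main} with $\epsilon=P/\ln^2P$ and the largest power of two $K\le\epsilon$. For every $a\in[d]$, we have $\theta_a\ge K^{1/(a+1-2^{a-d})}\ge K^{1/d}$, and the claim follows.
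\end{IEEEproof}

\end{document}
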